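# Network-Uniform Performance of Exact Subspace Diffusion with Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady-state expressions for decentralized learning are usually derived by fixing the network and letting the step-size vanish. The known expression for exact subspace diffusion covers one local update per exchange, has an unquantified remainder, and can underestimate the error by an unbounded factor as the network grows. We derive an expression for the long-run mean-squared deviation that holds for any number $E$ of local updates. For $E=1$, and for every $E$ when the correction is applied inside the local loop, its relative error is $O((\mu/E)^{\min\{\gamma,1\}/2})$ under a nondegeneracy condition. Here $\mu$ is the step-size and $\gamma$ is the Hölder exponent of the noise covariance. The exponent is optimal. Neither the constant nor the admissible range of $\mu/E$ depends on the number of agents, the topology, the subspace or $E$. For the original local updates, which are biased, we obtain the same expression with a network-independent absolute remainder.

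## 1. Introduction

Let each of $K$ agents hold a model $w_k\in\mathbb R^M$, observe random data $\mathbf x_k$, and assess its model through a risk
$$J_k(w_k)=\mathbb E\,Q_k(w_k;\mathbf x_k).\tag{1}$$
Stack the models into $w=\mathrm{col}\{w_k\}$ and write $\mathcal J(w)=\sum_kJ_k(w_k)$. In subspace constrained multitask learning [1–3], the network seeks
$$w^\star=\arg\min_w\ \mathcal J(w)\quad\text{subject to }w\in\mathcal R(\mathcal U),\tag{2}$$
where $\mathcal U\in\mathbb R^{KM\times P}$ has, without loss of generality, orthonormal columns. Non-cooperative learning is the case $P=KM$. Consensus optimization is the case where $\mathcal R(\mathcal U)$ consists of the vectors with equal blocks.

With noisy gradients and a constant step-size, the iterates $w_i$ of an algorithm keep fluctuating. The quantity of interest is the mean-squared deviation per agent,
$$\mathrm{MSD}_i=\tfrac1K\,\mathbb E\|w_i-w^\star\|^2 .$$
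For a fixed network and $\mu\to0$, it typically matches the centralized value, which is of order $\mu P/K$. This value shrinks with $K$, while the neglected terms need not. We therefore seek an expression whose accuracy does not deteriorate with the network.

## 2. Problem Formulation and Related Works

### 2.1. Network Model

Agents communicate over an undirected graph through a symmetric block matrix $\mathcal A$, whose blocks vanish for non-neighbors. With $\mathcal P=\mathcal U\mathcal U^{\mathsf T}$, we require as in [1] that
$$\mathcal A\mathcal P=\mathcal P\mathcal A=\mathcal P,\qquad\|\mathcal A-\mathcal P\|<1.\tag{3}$$
Set $\bar{\mathcal A}=(I+\mathcal A)/2$ and $\mathcal L=I-\bar{\mathcal A}$. The eigenvalues $\ell_j$ of $\mathcal L$ lie in $[0,1)$, and its null space is $\mathcal R(\mathcal U)$. We write $a_j=1-\ell_j$, and $\ell_+$ for the smallest positive $\ell_j$, with $\ell_+=1$ if $\mathcal L=0$. For $\nu$-strongly convex risks, define the *effective dimension*
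$$D_\mu=\mathrm{Tr}\,\mathcal T\in[P,KM],\qquad\mathcal T=\mu\nu\,(\mu\nu I+\mathcal L)^{-1}.\tag{4}$$

### 2.2. Approximate Projection-Based Algorithms

The algorithms of [2, 3] replace $\mathcal P$ by $\mathcal A$ in projected gradient descent. Let $\mathcal H$ and $\mathcal R_s$ be the block-diagonal Hessian and gradient noise covariance at $w^\star$. Using the long-term model technique of [4], the work [3] shows that the steady-state deviation of its algorithm on a fixed network is
$$\frac{\mu^2}{K}\mathrm{Tr}\sum_{t\ge0}\mathcal C^t\mathcal A\mathcal R_s\mathcal A\,(\mathcal C^{\mathsf T})^t+o(\mu),\qquad\mathcal C=\mathcal A(I-\mu\mathcal H).\tag{5}$$
The leading term of (5) is the case $E=1$ of the centralized value
$$\mathrm{MSD}_{\rm cent}=\frac{\mu}{2KE}\mathrm{Tr}\big((\mathcal U^{\mathsf T}\mathcal H\mathcal U)^{-1}\mathcal U^{\mathsf T}\mathcal R_s\mathcal U\big).\tag{6}$$
For the consensus version of this algorithm, [5] gives first-order expansions of the stationary bias and variance, with the topology entering the higher-order terms. The bounds of [6, 7] use the full spectrum of the combination matrix. The ratio $KM/D_\mu$ is akin to the effective number of neighbors in [6].

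### 2.3. Primal-Dual Algorithms

Wadehra, Nassif and Vlaski [1] extended exact diffusion [8] to problem (2) and allowed $E$ local updates per exchange. Their main theorem, whose proof is omitted there, states that for $E=1$ the quantity $\limsup_i\mathrm{MSD}_i$ obeys (5) and (6). This is the result we improve.

For consensus problems, the leading term appears in [9], and [10] gives upper bounds in terms of the spectral gap. For local exact diffusion with small step-sizes, [11] bounds the error of the network average by $O\big(\frac{\mu}{KE}+\frac{\mu^2}{E\ell_+}\big)$. For gradient tracking, [12] gives full-spectrum upper bounds, together with lower bounds on particular families of networks. When a server is available, the stationary moments of SCAFFOLD are expanded in [13], for $\mu$ below the inverse smoothness constant, and refined in [14]. To our knowledge, none of these works determines the deviation up to a factor $1+o(1)$ uniformly over graphs and over $E$. Our contributions are as follows:

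- We give an expression for the long-run deviation with a relative error that is uniform in $K$, $\mathcal A$, $\mathcal U$ and $E$, and of optimal order. Only $\mu/E$ has to be small.
- We show that the deviation is of order $\mu D_\mu/(KE)$, and we identify when (6) is accurate.
- We extend the theorem of [1] to every $E$ for the algorithm exactly as stated there. We also show that this algorithm is biased for $E>1$.

## 3. Algorithm Development

Let $\alpha=\mu/E$ be the local step-size. A switch $\theta\in\{0,1\}$ lets us treat two forms of local updates together.

> **Algorithm 1.** Take a square-integrable $w_0$ and $u_0=0$. For $i\ge1$, set $\psi_{i,0}=w_{i-1}$ and compute, for $e=0,\dots,E-1$,
> $$\psi_{i,e+1}=\psi_{i,e}-\alpha\widehat{\nabla\mathcal J}(y_{i,e})-\frac{u_{i-1}}E,\qquad y_{i,e}=\psi_{i,e}+\theta\frac eEu_{i-1}.\tag{7}$$
> Then exchange and update the correction:
> $$w_i=\bar{\mathcal A}\psi_{i,E},\qquad u_i=u_{i-1}+\psi_{i,E}-w_i.\tag{8}$$

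For $\theta=1$, the points $y_{i,0},\dots,y_{i,E}$ are plain stochastic gradient iterates and $u_i=y_{i,E}-w_i$. Hence $w_i=\bar{\mathcal A}(w_{i-1}+y_{i,E}-y_{i-1,E})$, which is the algorithm of [1]. For $\theta=0$, we obtain the subspace version of local exact diffusion [11]. Both forms exchange one vector per round, and they coincide for $E=1$.

The form $\theta=1$ is not exact for $E>1$. Consider consensus between two agents with exact gradients, $J_1(w)=w^2/2+w$ and $J_2(w)=w^2-w$, so that $w^\star=0$. Starting from zero, the average of the two entries of $y_{i,E}$ is
$$\tfrac12(1-\alpha)^E-\tfrac14(1-2\alpha)^E-\tfrac14 .$$
This equals $-\alpha^2/2$ for $E=2$, and tends to $-(1-\exp(-\mu))^2/4$ as $E\to\infty$. Now $\mathcal Pw_i=\mathcal Py_{i,E}$, and $y_{i,E}$ is a 1-Lipschitz function of $w_{i-1}$ for $\alpha\le1/2$. Thus $\|w_i\|+\|w_{i-1}\|$ stays away from zero, even as $\alpha\to0$ with $\mu$ fixed. A remainder controlled by $\alpha$ alone therefore requires $\theta=0$.

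## 4. Convergence Analysis

We measure the steady state of a nonnegative sequence $b_i$ in either of two ways, each paired with a factor $\Lambda$:
$$\langle b_i\rangle=\limsup_{N\to\infty}\frac1N\sum_{i=1}^Nb_i,\quad\Lambda=1;\qquad\text{or}\qquad\langle b_i\rangle=\limsup_{i\to\infty}b_i,\quad\Lambda=1+\frac{\mu\nu}{\ell_+}.\tag{9}$$
Every statement below holds for both choices. The positive constants $C,c,c_0,\alpha_0,\mu_0$ depend only on $M$ and on the constants $\nu,\delta,\beta,\sigma,\kappa,\gamma$ in the assumptions. **They never depend on $K,P,\mathcal U,\mathcal A,E$ or $\mu$.**

In the proofs we replace $(\mathcal J,\mu)$ by $(\mathcal J/\nu,\mu\nu)$, so that $\nu=1$, and we write $m=\min\{\mu,1\}$. Lemmas 1, 2 and 4 are stated in this normalization and assume $\alpha\le1/\delta$.

Let $g(x)=\nabla\mathcal J(w^\star+x)-\nabla\mathcal J(w^\star)$. We study recursions of the form
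$$\begin{aligned}x_{i,0}&=x_{i-1},&x_{i,e+1}&=x_{i,e}-\alpha\big(g(x_{i,e})+r_{i,e}+n_{i,e}\big)-v_{i-1}/E,\\x_i&=\bar{\mathcal A}x_{i,E},&v_i&=v_{i-1}+\mathcal Lx_{i,E},\end{aligned}\tag{10}$$
with $v_0\in\mathcal R(\mathcal L)$. Here $r_{i,e}$ is determined by the past, $n_{i,e}$ is a martingale difference, and all variables are square-integrable.

Algorithm 1 has this form. Take $x_{i,e}=\psi_{i,e}-w^\star$, $v_i=u_i+\mu\nabla\mathcal J(w^\star)$ and $r_{i,e}=g(y_{i,e}-w^\star)-g(x_{i,e})$, and let $n_{i,e}$ be the gradient noise. Optimality in (2) gives $\nabla\mathcal J(w^\star)\in\mathcal R(\mathcal L)$, as required.

Define $V_i=\|x_i\|^2+v_i^{\mathsf T}\mathcal L^\dagger v_i$. Since $\bar{\mathcal A}^2+\mathcal L\preceq I$ and $v_{i-1}\in\mathcal R(\mathcal L)$, expanding $V_i$ gives
$$V_i-V_{i-1}\le\|x_{i,E}+v_{i-1}\|^2-\|x_{i-1}\|^2-\|v_{i-1}\|^2.\tag{11}$$
For a process indexed by $(i,e)$, we abbreviate $[x]_i=\max_{0\le e<E}\mathbb E\|x_{i,e}\|^2$.

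### 4.1. Stability

**Assumption 1 (Risks).** Each $J_k$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient.

**Assumption 2 (Gradient noise).** Given the past, the vectors $s_{k,i,e}=\widehat{\nabla J}_k(y_{k,i,e})-\nabla J_k(y_{k,i,e})$ are independent across $k$, have zero mean, and have second moment at most $\beta^2\|y_{k,i,e}-w_k^\star\|^2+\sigma^2$.

In [1] the noise is only uncorrelated across agents. We return to this difference after Theorem 1.

The first lemma is a tool. It combines the primal-dual energy $V_i$, familiar from [15, 16], with a gradient descent potential of the type used in [17].

**Lemma 1 (Energy inequality).** *Let $p_i$ be the value that $x_{i,E}$ would take if $r$ and $n$ vanished during round $i$, and let $\Delta_i=x_{i,E}-p_i$. Under Assumption 1,*
$$V_i\le V_{i-1}-\frac\mu2\|p_i\|^2-\frac{\|v_{i-1}\|^2}{2(1+\mu\delta)}+2(p_i+v_{i-1})^{\mathsf T}\Delta_i+\|\Delta_i\|^2.\tag{12}$$

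*Proof.* Write $v=v_{i-1}$. Let $f$ satisfy $\nabla f=g$ and $f(0)=0$, and set $F(x)=f(x)+v^{\mathsf T}x/\mu$. The unperturbed iterates $\pi_0=x_{i-1},\dots,\pi_E=p_i$ are gradient steps of size $\alpha$ on $F$. Put $F_e=F(\pi_e)$ and $G_e=\nabla F(\pi_e)$.

Convexity and $F(0)=0$ give
$$\|\pi_{e+1}\|^2\le\|\pi_e\|^2-2\alpha F_e+\alpha^2\|G_e\|^2.$$
Since $F$ is convex and $1/\alpha$-smooth,
$$F_e-F_{e+1}\ge\alpha G_{e+1}^{\mathsf T}G_e+\tfrac\alpha2\|G_{e+1}-G_e\|^2=\tfrac\alpha2\big(\|G_e\|^2+\|G_{e+1}\|^2\big).$$
Hence $\Psi_e=\|\pi_e\|^2+2\alpha eF_e+\alpha^2e^2\|G_e\|^2$ satisfies
$$\Psi_{e+1}-\Psi_e\le\alpha^2e(e+1)\big(\|G_{e+1}\|^2-\|G_e\|^2\big)\le0,$$
where the last step holds because the gradient step is nonexpansive. The inequality $\Psi_E\le\Psi_0$ reads
$$\|p_i+v\|^2-\|x_{i-1}\|^2-\|v\|^2\le-\big(2\mu f(p_i)+\|v+\mu g(p_i)\|^2\big).$$
By strong convexity, the bracket is at least $\mu\|p_i\|^2$. By $2f\ge\|g\|^2/\delta$ and the Cauchy–Schwarz inequality, it is also at least $\|v\|^2/(1+\mu\delta)$. Average these two bounds and use (11). ∎

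**Lemma 2 (Mean-square robustness).** *Under Assumption 1 there is $c_0>0$ with the following property. If, for some $b_i\ge0$ and all $i$,*
$$I_i:=[r]_i+\alpha[n]_i\le c_0\Big([x]_i+\frac{\mathbb E\|v_{i-1}\|^2}{\mu(1+\mu)}\Big)+b_i,\tag{13}$$
*then*
$$\Big\langle[x]_i+\frac{\mathbb E\|v_{i-1}\|^2}{(1+\mu)^2}\Big\rangle\le C\Lambda\langle b_i\rangle.$$

*Proof.* The map $x\mapsto x-\alpha g(x)$ is a $(1-\alpha)$-contraction. With $\pi_e$ as above, Jensen's inequality gives
$$\mathbb E\|x_{i,e+1}-\pi_{e+1}\|^2\le(1-\alpha)\,\mathbb E\|x_{i,e}-\pi_e\|^2+\alpha I_i.$$
Since $\alpha\sum_{e<E}(1-\alpha)^e\le m$, it follows that $\mathbb E\|x_{i,e}-\pi_e\|^2\le mI_i$ for $e\le E$.

Let $\bar\Delta_i$ be the conditional mean of $\Delta_i$ at the start of round $i$. Then $\mathbb E\|\bar\Delta_i\|^2\le Cm^2I_i$. For $\mu\ge1$ this follows from Jensen's inequality. For $\mu\le1$ it holds because $\bar\Delta_i$ is the conditional mean of $-\alpha\sum_e\big(g(x_{i,e})-g(\pi_e)+r_{i,e}\big)$.

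Introduce
$$W_i=\mathbb EV_i+\frac\mu8\mathbb E\|x_i\|^2,\quad S_i=\mathbb E\|x_i\|^2+\frac{\mathbb E\|v_i\|^2}{\mu(1+\mu)},\quad Y_i=\mathbb E\|x_i\|^2+\frac{\mathbb E\|v_i\|^2}{(1+\mu)^2}.$$
Take expectations in (12), so that $\bar\Delta_i$ replaces $\Delta_i$ in the cross term. Young's inequality absorbs that term into half of the negative terms, at the cost
$$4(\mu^{-1}+1+\mu\delta)\,\mathbb E\|\bar\Delta_i\|^2\le C\mu I_i.$$
Using also $\|x_i\|^2\le2\|p_i\|^2+2\|\Delta_i\|^2$ and $(1+\mu)m\le2\mu$, we obtain
$$W_i\le W_{i-1}-c\mu S_{i-1}+C\mu I_i.$$

The contraction also gives $\|\pi_e\|\le\|x_{i-1}\|+(m/\mu)\|v_{i-1}\|$. Hence $[x]_i\le C(Y_{i-1}+mI_i)$. Note that $Y_i\le S_i$ and $mS_i\le2Y_i$. For small $c_0$, condition (13) thus yields $I_i\le Cc_0S_{i-1}+2b_i$. After decreasing $c_0$ once more,
$$W_i\le W_{i-1}-c\mu S_{i-1}+C\mu b_i,\qquad[x]_i\le C(Y_{i-1}+b_i).\tag{14}$$

Summing (14) over $i$ proves the claim for time averages. For the second choice in (9), we have $(1+\mu)Y_i/8\le W_i\le(1+\mu)\Lambda S_i$. Then (14) gives $\limsup W_i\le C(1+\mu)\Lambda\limsup b_i$, and the claim follows. ∎

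For $\theta=0$ we have $I_i\le\alpha\beta^2[x]_i+\alpha K\sigma^2$. The algorithm is therefore mean-square stable for all $\alpha\le\alpha_0$, on every network and for every $E$.

Under the usual sampling model, time averages become limits. The argument is a synchronous coupling, as in [13].

**Lemma 3 (Existence of the limit).** *In addition to Assumptions 1–2, let $\widehat{\nabla J}_k(y)=\nabla Q_k(y;\mathbf x_{k,i,e})$ with samples that are i.i.d. over $(i,e)$. Suppose that*
$$\mathbb E\|\nabla Q_k(y;\mathbf x_k)-\nabla Q_k(y';\mathbf x_k)\|^2\le\delta^2\|y-y'\|^2,$$
*enlarging $\delta$ if needed. If $\mu\le\mu_0$, then $\mathrm{MSD}_i$ converges, for either $\theta$ and every $E$.*

*Proof.* Run one round from two states $(w,u)\in\mathbb R^{KM}\times\mathcal R(\mathcal L)$ with the same samples. Denote the differences of the initial states by $(x,v)$, those of the query points by $x+\eta_e$, and those of the stochastic gradients by $h_e$.

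For $\mu\delta\le1/2$, recursion (7) and the Lipschitz condition give $\mathbb E\|\eta_e\|^2\le C(\|v\|^2+\mu^2\|x\|^2)$. Assumption 1 gives $\mathbb E\,x^{\mathsf T}h_e\ge\|x\|^2/4-\delta^2\mathbb E\|\eta_e\|^2$. Inequality (11) applies to the differences, with first term $\|x-\alpha\sum_eh_e\|^2$. The expected change of $V$ is therefore at most
$$-(\mu/2-C\mu^2)\|x\|^2-(1-C\mu)\|v\|^2 .$$
For small $\mu$, the transition kernel is thus a strict contraction in the 2-Wasserstein distance induced by the norm $\sqrt V$. By Banach's fixed-point theorem the laws converge in this distance, and so do their second moments. ∎

### 4.2. Performance

We use the same higher-order conditions as [1].

**Assumption 3 (Hessians).** Each $J_k$ is twice differentiable, and $\|\nabla^2J_k(y)-\nabla^2J_k(w_k^\star)\|\le\kappa\|y-w_k^\star\|$.

**Assumption 4 (Higher-order noise conditions).** At a query point $y$, the conditional fourth moment of the noise of agent $k$ is at most $\beta^4\|y-w_k^\star\|^4+\sigma^4$. Its conditional covariance $R_k(y)$ satisfies $\|R_k(y)-R_k(w_k^\star)\|\le\kappa\|y-w_k^\star\|^\gamma$, where $0<\gamma\le4$.

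With $\mathcal B=I-\alpha\mathcal H$, define
$$\Phi=\mathcal B^E,\qquad\Gamma=\frac1E\sum_{e=0}^{E-1}\mathcal B^e,\qquad\mathcal Y=\alpha^2\sum_{e=0}^{E-1}\mathcal B^e\mathcal R_s\mathcal B^e,$$
and
$$\mathrm{MSD}_{\rm lin}=\frac1K\mathrm{Tr}\sum_{t\ge0}\mathcal K_t\mathcal Y\mathcal K_t^{\mathsf T},\qquad\mathcal K_t=\begin{bmatrix}I&0\end{bmatrix}\begin{bmatrix}\bar{\mathcal A}\Phi&-\bar{\mathcal A}\Gamma\\\mathcal L\Phi&I-\mathcal L\Gamma\end{bmatrix}^t\begin{bmatrix}\bar{\mathcal A}\\\mathcal L\end{bmatrix}.\tag{15}$$

**Theorem 1 (Network-uniform mean-squared deviation).** *Let Assumptions 1–4 hold, let $\tau=\min\{\gamma,1\}/2$, and let $\alpha=\mu/E\le\alpha_0$.*

*(i) If $\theta=0$ or $E=1$, and $\Lambda\alpha\nu\le1$, then*
$$\big\langle|\mathrm{MSD}_i-\mathrm{MSD}_{\rm lin}|\big\rangle\le C(\Lambda\alpha)^\tau\,\frac{\alpha D_\mu}K.\tag{16}$$

*(ii) We always have $\mathrm{MSD}_{\rm lin}\le C\alpha D_\mu/K$. If $\mathcal R_s\succeq\rho I$ with $\rho>0$, and $\mathrm{Tr}\,\mathcal A\ge0$, then also $\mathrm{MSD}_{\rm lin}\ge c\rho\,\alpha D_\mu/K$. In that case (16) implies*
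$$\Big\langle\Big|\frac{\mathrm{MSD}_i}{\mathrm{MSD}_{\rm lin}}-1\Big|\Big\rangle\le\frac C\rho\Big(\frac{\Lambda\mu}E\Big)^\tau.\tag{17}$$

*(iii) If $\theta=1$, $\mu\le\mu_0$ and $\Lambda\mu\nu\le1$, then, with $\zeta^2=\|\nabla\mathcal J(w^\star)\|^2/K$,*
$$\big\langle|\mathrm{MSD}_i-\mathrm{MSD}_{\rm lin}|\big\rangle\le C(1+\zeta^2)(\Lambda\mu)^\tau\mu.\tag{18}$$

*(iv) The distance to the centralized value satisfies*
$$|\mathrm{MSD}_{\rm lin}-\mathrm{MSD}_{\rm cent}|\le\frac{C\alpha}K\Big(\alpha P+\sqrt{D_\mu(D_\mu-P)}\Big).\tag{19}$$

The trace condition holds whenever the self-weights are nonnegative. For time averages we have $\Lambda=1$, so the right side of (17) does not involve the network. Whenever $\lim_i\mathrm{MSD}_i$ exists, for instance under Lemma 3, the bounds hold for that limit with $\Lambda=1$.

Following [4], we compare the algorithm with a linear model. The usual comparison uses the fourth moment of the whole network error, which loses factors of $K$. We instead bound the fourth moment of the linear model at each agent, using a matrix inequality for its covariance.

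The *linear model* is (10) with $g(x)=\mathcal Hx$, $r=0$ and zero initial state. Denote its variables by $z_{i,e}$, $z_i$ and $v_i^z$. Then
$$z_{i,E}=\Phi z_{i-1}-\Gamma v^z_{i-1}+\xi_i,\qquad\xi_i=-\alpha\sum_{e<E}\mathcal B^{E-1-e}n_{i,e},\qquad z_i=\sum_{t<i}\mathcal K_t\xi_{i-t}.\tag{20}$$
Lemma 1 applies to this model with $\Delta_i=\xi_i$.

**Lemma 4 (Gains of the linear model).**

*(a) We have $\sum_t\mathcal K_t^{\mathsf T}\mathcal K_t\preceq(3/m)I$ and $\sum_t\|\mathcal K_t\|^2\le C(1+\mu/\ell_+)/m$.*

*(b) Let the $n_{i,e}$ be zero-mean and mutually uncorrelated, with covariances $\preceq I$. Then $\mathrm{Cov}(z_{i,e})\preceq C\alpha\mathcal T$ for all $i,e$. If $\mu\le1$, then also $\mathrm{Cov}(v_i^z)\preceq C\alpha\mu I$.*

*(c) If $\mathrm{Tr}\,\mathcal A\ge0$, then $\sum_t\|\mathcal K_t\|_F^2\ge cD_\mu/m$.*

*Proof.* (a) Apply a single impulse $\xi_1=\xi$, so that $z_{t+1}=\mathcal K_t\xi$ and $V_1\le\|\xi\|^2$. For $i\ge2$ we have $\|z_i\|\le\|p_i\|$. Summing (12) gives $\sum_i\|z_i\|^2\le(1+2/\mu)\|\xi\|^2$, which is the first bound.

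By (12), the quantity $V_i+\frac\mu2\|z_i\|^2$ also contracts by the factor $1-\varrho$ in each round $i\ge2$, where
$$\varrho=\min\Big\{\frac{\mu}{2+\mu},\frac{\ell_+}{2+2\mu\delta}\Big\}.$$
This quantity is at least $(1+\mu/2)\|z_i\|^2$, and for $i=1$ it is at most $(1+\mu/2)\|\xi\|^2$. Hence $\|\mathcal K_t\|^2\le(1-\varrho)^t$. The second bound follows from $m/\varrho\le C(1+\mu/\ell_+)$.

(b) Consider first the isotropic model $\mathcal H=I$. There $\Phi=\varphi I$ and $\Gamma=\chi I$, with $\varphi=(1-\alpha)^E$ and $\chi=(1-\varphi)/\mu\le1$. Drive it by white $\xi_i$ with identity covariance. Along an eigenvector of $\mathcal L$ with eigenvalue $\ell=1-a$, the coordinates $X_i$ of $z_{i,E}$ and $U_i$ of $v_i^z$ obey
$$X_i=\varphi aX_{i-1}-\chi U_{i-1}+\xi_i,\qquad U_i=U_{i-1}+\ell X_i.$$
This system is stable by the proof of (a), with $U_i\equiv0$ if $\ell=0$.

In the stationary regime, the second equation gives $\mathbb EX_iU_i=-\mathbb EX_iU_{i-1}=\ell\,\mathbb EX^2/2$. Multiplying the first equation by $U_{i-1}$, and separately squaring it, we find
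$$\chi\,\mathbb EU^2=\frac{(1+\varphi a)\ell}2\,\mathbb EX^2,\qquad\mathbb EX^2=\frac1{(1-\varphi a)(1+\varphi a-\chi\ell/2)}.\tag{21}$$
Since $1-\varphi a\ge\max\{m/2,\ell\}$, it follows that
$$\mathbb EX^2\le\frac6{m+\ell},\qquad\chi^2\,\mathbb EU^2\le2.\tag{22}$$
Different coordinates are uncorrelated, and the covariances at finite times are dominated by the stationary ones.

Now let $\mathcal H$ be general. Its response to any input $\xi$ equals the isotropic response to
$$\xi_i'=\xi_i+(\Phi-\varphi I)z_{i-1}-(\Gamma-\chi I)v^z_{i-1}.$$
We claim that the linear map $\xi\mapsto\xi'$ has norm at most $C$ on every finite horizon. Indeed, (12) and Young's inequality give
$$\sum_i\Big(\mu\|p_i\|^2+\frac{\|v_{i-1}^z\|^2}{1+\mu}\Big)\le\frac{C\mu}{m^2}\sum_i\|\xi_i\|^2.$$
The eigenvalues of $I-\Phi$ and $I-\Gamma$ lie in $[0,\delta m]$, and those of $\Gamma$ lie in $[0,1/\mu]$. The same holds in the isotropic case. Thus $\|\Phi-\varphi I\|\le\delta m$ and $\|\Gamma-\chi I\|\le\delta m^2/\mu$. Together with $\|z_i\|\le\|p_i\|+\|\xi_i\|$ and $m^2(1+\mu)\le2\mu$, these bounds prove the claim.

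Under the hypothesis of (b), the stacked vector $(\xi_1,\dots,\xi_i)$ has covariance $\preceq\alpha mI$. By the claim, $(\xi'_1,\dots,\xi_i')$ has covariance $\preceq C\alpha mI$. From (22) we conclude that
$$\mathrm{Cov}(z_i)\preceq C\alpha m(mI+\mathcal L)^{-1}\preceq C\alpha\mathcal T,\qquad\chi^2\,\mathrm{Cov}(v_i^z)\preceq C\alpha mI.$$
As $\chi\ge1/2$ for $\mu\le1$, the bound on $v_i^z$ follows. Finally,
$$z_{i,e}=z_{i-1}+(\mathcal B^e-I)z_{i-1}-\Big(\frac1E\sum_{j<e}\mathcal B^j\Big)v^z_{i-1}-\alpha\sum_{j<e}\mathcal B^{e-1-j}n_{i,j}.$$
The two matrices in parentheses have norms at most $\delta m$ and $\chi$. Each of the last three terms therefore has covariance $\preceq C\alpha mI$. Since $mI\preceq2\mathcal T$, part (b) follows.

(c) For $q=\exp(-\mathrm i\omega)\ne1$, transforming (20) gives
$$\mathcal K(q)Z(q)=\bar{\mathcal A},\qquad\mathcal K(q)=\sum_t\mathcal K_tq^t,\qquad Z(q)=I-q\Phi\bar{\mathcal A}+\frac q{1-q}\Gamma\mathcal L.$$
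Let $h$ be a unit eigenvector of $\mathcal L$ with eigenvalue $\ell=1-a$. Then $a\le\|\mathcal K(q)^*h\|\,\|Z(q)h\|$. Using $(1-q)^2=-4q\sin^2(\omega/2)$, we have
$$q^{-1}Z(q)h=\Big(\ell+\frac{\ell-4\sin^2(\omega/2)}{1-q}\Big)h+a(I-\Phi)h-\frac\ell{1-q}(I-\Gamma)h.$$
Restrict $\omega$ to $(\sqrt\ell,\sqrt\ell+m+\ell]\subset(0,3]$. On this interval,
$$|1-q|\ge\frac{2\omega}\pi,\qquad|\ell-4\sin^2(\omega/2)|\le2\omega(m+\ell)+\frac{\omega^4}{12},\qquad\omega^3\le18(m+\ell).$$
Hence $\|Z(q)h\|\le C(m+\ell)$ on an interval of length $m+\ell$. By Parseval's identity,
$$\sum_t\|\mathcal K_t\|_F^2\ge c\sum_j\frac{a_j^2}{m+\ell_j}\ge\frac c{2m}\sum_ja_j^2\,\frac\mu{\mu+\ell_j}.$$
Both factors in the last sum decrease with $\ell_j$. By Chebyshev's sum inequality, that sum is at least $D_\mu$ times the average of the $a_j^2$. The trace condition makes the average of the $a_j$ at least $1/2$, so the average of the $a_j^2$ is at least $1/4$. ∎

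*Proof of Theorem 1.* We prove (i) and (iii) together, regarding the case $E=1$ of (i) as $\theta=0$. Set
$$(\varepsilon,\Xi)=(\Lambda\alpha,\ \alpha D_\mu)\ \text{ if }\theta=0,\qquad(\varepsilon,\Xi)=\big(\Lambda\mu,\ \mu K(1+\zeta^2)\big)\ \text{ if }\theta=1.$$
In both cases $\Lambda\alpha\le\varepsilon\le1$ and $\alpha D_\mu\le C\Xi$.

Let $\tilde y=y-w^\star$. Split the noise as $s=s'+s''$, where $s_k'=s_k\mathbb 1\{\|\tilde y_k\|\le1\}$. Both parts are martingale differences. Let $z$ be the linear model driven by $n=s'$. Since $\mathrm{Cov}(s')\preceq CI$, Lemma 4(b) gives $[z]_i\le C\alpha D_\mu$.

*Step 1: fourth moments.* Fix $i$ and $e$, and let $\Pi\preceq C\alpha\mathcal T$ be the covariance that $z_{i,e}$ would have under white input with identity covariance. The $k$-th block of $z_{i,e}$ has the form $\sum_bG_bs'_b$, where $b$ ranges over triples (round, step, agent). The matrices $G_b$ are deterministic, and $\sum_b\|G_b\|_F^2=\mathrm{Tr}\,\Pi_{kk}$.

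By conditional independence, the $s_b'$ are martingale differences in lexicographic order. They satisfy $\mathbb E\|s_b'\|^4\le\beta^4+\sigma^4$. Burkholder's inequality [18], combined with Minkowski's inequality, gives $\|\sum_bX_b\|_{L^4}^2\le C\sum_b\|X_b\|_{L^4}^2$ for $\mathbb R^M$-valued martingale differences $X_b$. Since $\mathrm{Tr}\,\Pi_{kk}\le CM\alpha$, we obtain
$$\sum_k\mathbb E\|z_{k,i,e}\|^4\le C\sum_k(\mathrm{Tr}\,\Pi_{kk})^2\le C\alpha\,\mathrm{Tr}\,\Pi\le C\alpha^2D_\mu.\tag{23}$$

*Step 2: linearization error.* The difference $d=x-z$ obeys (10) with dual variable $v-v^z$ and inputs
$$r=g(\tilde y)-g(d)-\mathcal Hz,\qquad n=s''.$$
Integrating the Hessian along the segment from $w_k^\star+d_k$ to $w_k^\star+x_k$ gives, for any $\eta>0$,
$$\begin{aligned}\|(g(x)-g(d)-\mathcal Hz)_k\|&\le\|z_k\|\min\{\delta,\ \kappa(\|d_k\|+\|z_k\|)\}\\&\le\eta\|d_k\|+\kappa(1+\delta/\eta)\|z_k\|^2.\end{aligned}$$
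The second line follows by distinguishing whether $\kappa\|z_k\|\le\eta$. Furthermore, $\|\tilde y-x\|\le\theta\|u_{i-1}\|$ and $\mathbb E\|s''\|^2\le(\beta^2+\sigma^2)\mathbb E\|\tilde y\|^2$. Choose $\eta$ and then $\alpha_0$ small. With (23), we get
$$I_i\le c_0[d]_i+C\alpha^2D_\mu+C\theta\,\mathbb E\|u_{i-1}\|^2.$$

For $\theta=0$, this is (13) with $b_i=C\alpha\Xi$. For $\theta=1$, write $u=(v-v^z)+v^z-\mu\nabla\mathcal J(w^\star)$. Lemma 4(b) gives
$$\mathbb E\|u_i\|^2\le3\,\mathbb E\|v_i-v_i^z\|^2+C\mu\Xi.$$
For $\mu\le\mu_0$, the first term is absorbed by the dual term in (13), so (13) holds with $b_i=C\mu\Xi$. In both cases Lemma 2 yields
$$\langle[d]_i\rangle\le C\varepsilon\Xi,\qquad\langle[\tilde y]_i\rangle\le C\Xi.\tag{24}$$
Since $\big|\|x_i\|^2-\|z_i\|^2\big|\le\sqrt\varepsilon\|z_i\|^2+(1+1/\sqrt\varepsilon)\|d_i\|^2$, it follows that
$$\big\langle\big|\mathbb E\|x_i\|^2-\mathbb E\|z_i\|^2\big|\big\rangle\le C\sqrt\varepsilon\,\Xi.\tag{25}$$

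*Step 3: noise covariance.* The conditional covariance of $s'$ is block-diagonal. By Assumption 4, its $k$-th block differs from $R_k(w_k^\star)$ in norm by at most
$$C\|\tilde y_k\|^{2\tau}\le C\varepsilon^\tau\big(1+\|\tilde y_k\|^2/\varepsilon\big).$$
Let $o_{t,e,k}$ be the squared Frobenius norm of the $k$-th block column of $\alpha\mathcal K_t\mathcal B^{E-1-e}$. By Lemma 4(b), these numbers sum to at most $C\alpha D_\mu$. Expand $\mathbb E\|z_i\|^2$ using (20), and replace each noise covariance by $\mathcal R_s$. As $i\to\infty$, this gives
$$\big|\mathbb E\|z_i\|^2-K\,\mathrm{MSD}_{\rm lin}\big|\le C\varepsilon^\tau\Big(\alpha D_\mu+\frac{T_i}\varepsilon\Big)+o(1),\tag{26}$$
where $T_i=\sum_{t<i}\sum_{e,k}o_{t,e,k}\,\mathbb E\|\tilde y_{k,i-t,e}\|^2$.

Let $\mathcal K_t^{(k)}$ be the $k$-th block column of $\mathcal K_t$. Because $\mathcal B$ is block-diagonal,
$$o_{t,e,k}\le\alpha^2(1-\alpha)^{E-1-e}\|\mathcal K_t^{(k)}\|_F^2.$$
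By Lemma 4(a), $\sum_t\|\mathcal K_t^{(k)}\|_F^2\le3M/m$ for every $k$. Also $\|\mathcal K_t^{(k)}\|_F^2\le M\|\mathcal K_t\|^2$. Therefore
$$\sum_{i\le N}T_i\le3M\alpha\sum_{i\le N}[\tilde y]_i,\qquad T_i\le M\alpha m\sum_{t<i}\|\mathcal K_t\|^2[\tilde y]_{i-t}.$$
Use the first inequality for time averages, and the second, with Lemma 4(a), for the limit superior. In either case (24) gives $\langle T_i\rangle\le C\Lambda\alpha\langle[\tilde y]_i\rangle\le C\varepsilon\Xi$. Combining this with (25), (26) and $\tau\le1/2$ proves (i) and (iii).

*Step 4: size of the expression.* Now drive the linear model by white noise with covariance $\mathcal R_s\preceq\sigma^2I$. Then $\mathbb E\|z_i\|^2\to K\,\mathrm{MSD}_{\rm lin}$, and Lemma 4(b) gives the upper bound in (ii). If $\mathcal R_s\succeq\rho I$, then
$$\mathcal Y\succeq\rho\alpha^2\sum_{e<E}(1-\alpha\delta)^{2e}I\succeq\frac{\rho\alpha m}{4\delta}I,$$
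and Lemma 4(c) gives the lower bound.

*Step 5: centralized comparison.* With the same white noise, run
$$z^c\leftarrow z^c-\alpha\mathcal P(\mathcal Hz^c+n_{i,e})$$
from zero at every local step. Diagonalizing $\mathcal U^{\mathsf T}\mathcal H\mathcal U$ shows that the limit of $\mathbb E\|z^c\|^2$ is within $C\alpha^2P$ of $K\,\mathrm{MSD}_{\rm cent}\le C\alpha P$.

We have $\mathcal P\bar{\mathcal A}=\mathcal P$ and $\mathcal Pv_i^z=0$. So at each local step the difference $\mathcal Pz-z^c$ is contracted by $1-\alpha$ and receives the input $-\alpha\mathcal P\mathcal H(I-\mathcal P)z$. By Lemma 4(b),
$$\mathbb E\|(I-\mathcal P)z\|^2\le C\alpha\,\mathrm{Tr}\big((I-\mathcal P)\mathcal T\big)=C\alpha(D_\mu-P).$$
Hence $\mathbb E\|z-z^c\|^2\le C\alpha(D_\mu-P)$, and the Cauchy–Schwarz inequality gives (iv). ∎

On a fixed network, $\Lambda\to1$ and $D_\mu-P\le\mu\nu\,\mathrm{Tr}\,\mathcal L^\dagger=O(\mu)$ as $\mu\to0$. For either $\theta$ and every $E$, Theorem 1 then gives
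$$\limsup_{i\to\infty}|\mathrm{MSD}_i-\mathrm{MSD}_{\rm cent}|=O(\mu^{1+\tau}).\tag{27}$$
For $E=1$, this is the theorem of [1] with a rate. For $E>1$, it proves to leading order the $E$-fold gain that was observed there in simulation.

Independence across agents, as opposed to uncorrelatedness, was used only in (23). If the noise is merely uncorrelated, we first sum over the agents at each time and then apply Burkholder's inequality over time. This gives (23) with an extra factor $K^2$. Thus (27) also holds for uncorrelated noise, as assumed in [1].

**Proposition 1 (Optimality of the exponent).** *For every $\gamma\in(0,4]$, the exponent $\tau$ in (16)–(18) cannot be increased.*

*Proof.* Take $K=M=P=E=1$, so that the algorithm is scalar stochastic gradient descent. With independent fair signs, choose

- for $\gamma\le1$: $J'(w)=w$ and $s=\pm(1+\min\{|w|,1\}^\gamma)^{1/2}$;
- for $\gamma>1$: $J'(w)=w+h(w)$ with $h(w)=\int_0^w\min\{|t|,1\}\,dt$, and $s=\pm1$.

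Assumptions 1–4 hold, and $\mathrm{MSD}_{\rm lin}=\mu/(2-\mu)$. For $\mu\le1/2$ we have $|w-\mu J'(w)|\le(1-\mu)|w|$. The chain is Feller and preserves a compact interval, so it has a stationary law. We start it from that law.

The contraction and the bounded symmetric noise give $\mathbb Ew^2\le C\mu$ and $\mathbb Ew^4\le C\mu^2$. Stationarity gives
$$2\,\mathbb E[wJ'(w)]=\mu\big(\mathbb EJ'(w)^2+\mathbb Es^2\big),$$
and hence $\mathbb Ew^2\ge\mu/4$. By the Paley–Zygmund inequality, $|w|\ge c\sqrt\mu$ with probability at least $c$.

In the first case, the identity gives
$$\mathbb Ew^2-\tfrac\mu2\ge\tfrac\mu2\,\mathbb E\min\{|w|,1\}^\gamma\ge c\mu^{1+\gamma/2}.$$
In the second case it gives, for small $\mu$,
$$\tfrac\mu2-\mathbb Ew^2=\mathbb E[wh(w)]-O(\mu^2)\ge c\mu^{3/2}.$$
Since $\mathrm{MSD}_{\rm lin}=\mu/2+O(\mu^2)$, the claim follows. ∎

## 5. Numerical Results

The values in this section are computed from a closed form and are not simulations. Take $M=1$, a consensus constraint, quadratic risks with $\mathcal H=I$, additive noise with $\mathcal R_s=I$, and $\theta=0$. The linear model is then exact in steady state, and (21) gives
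$$\mathrm{MSD}_{\rm lin}=\frac{\alpha(1-\varphi^2)}{K(2-\alpha)}\sum_j\frac{a_j^2}{(1-\varphi a_j)(1+\varphi a_j-\chi\ell_j/2)}.\tag{28}$$

We first consider the complete graph, $\mathcal A=\mathcal P$, with $E=1$. Then
$$\mathrm{MSD}_{\rm lin}=\frac\mu{K(2-\mu)}+\frac{K-1}K\cdot\frac{2\mu^2}{(1+\mu)(5-2\mu)}.$$
The series in (5) equals the first term alone. For $K=1000$ and $\mu=0.01$, it predicts $5.0\cdot10^{-6}$, whereas the true value is $4.5\cdot10^{-5}$. The gap is $9.5$ dB. Along $\mu=K^{-1/2}\to0$, the ratio diverges. This does not contradict [1], where the network is fixed, but it shows that (5) cannot satisfy a bound like (17).

Next we consider a ring with weights $1/3$, for which $\ell_j=\frac23\sin^2(\pi j/K)$. For $\mu\le1$, we have $D_\mu\asymp1+K\sqrt\mu$ and $D_\mu-1\le\mu K^2/2$. The deviation is therefore of order
$$\frac\mu E\Big(\frac1K+\sqrt\mu\Big).$$
Its ratio to (6) tends to one when $\mu K^2\to0$, and diverges when $\mu K^2\to\infty$. In comparison, a spectral-gap term $\mu^2/(E\ell_+)$ falls below $\mu/(KE)$ only for $\mu\lesssim K^{-3}$. By Theorem 1, for small $\alpha$ the same conclusions hold for the time-averaged deviation under heterogeneous non-quadratic risks and state-dependent noise with $\mathcal R_s\succeq\rho I$.

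## 6. Conclusion

Expression (15) describes the long-run error of exact subspace diffusion for any number of local updates. With one local update, or with the correction inside the local loop, its relative error has optimal order and is uniform over networks, subspaces and $E$. The original local updates are biased, and for them the uniform remainder is absolute.

Two points remain open. The constants depend on the condition number, and we have not optimized them. Also, when $\mathrm{MSD}_i$ is not known to converge, full uniformity is proved for time averages only, while the bound on the limit superior carries the factor $(1+\mu\nu/\ell_+)^\tau$.
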